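# Supervised Matrix Factorization with a Spare Factor: Sharp Consistency Thresholds and Applications

Claude

*Autonomous unpublished manuscript*

## Abstract

Supervised matrix factorization (SMF) fits a low-rank reconstruction and a classifier together, with weight $\xi$ on the reconstruction. We ask what it does when its rank is too large. For strong factors in Gaussian noise of variance $\sigma^2$ and $p/n\to\gamma$, we find the exact value of $\xi\sigma^2$ below which a spare factor memorizes training labels and the classifier is inconsistent. The worst case over all code distributions and logistic label models is $\log 4/(1+\sqrt\gamma)$ for feature-based SMF and $\sqrt\gamma\log 4/(1+\sqrt\gamma)^2$ for filter-based SMF. Hence filter-based maximum likelihood is always consistent. Feature-based maximum likelihood is always consistent if $\gamma>(4\log2-1)^2$, and this constant is sharp. For centered Gaussian codes it is inconsistent whenever $\gamma\le1$, however strong the factors are. The constants come from a new sharp inequality: displacing Gaussian noise by mean square $d$ stores at most $2d$ bits that a logistic classifier can read.

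## 1. Introduction

SMF learns a dictionary $W$, codes $H$ and regression coefficients $\beta$ by minimizing one objective. Lee, Lyu and Yao (2024) study two versions side by side. In the feature-based model (SMF-H) the classifier reads the codes. In the filter-based model (SMF-W) it reads the filtered data $W^TX$. Their analysis gives the two models parallel local landscapes and the same convergence guarantees.

In practice the rank has to be guessed. When principal component analysis (PCA) is followed by logistic regression, guessing slightly too high is harmless, because a few noise covariates receive coefficients near zero. In SMF, however, a spare factor is chosen with the labels in view. This raises our question:

> *How much supervision can SMF tolerate before a spare factor memorizes the labels, and is the answer the same for the two models?*

### 1.1. Contributions

- **Exact threshold.** For each data distribution and both models, we determine the value of $\xi\sigma^2$ that separates consistency from a constant excess test error (Theorem 4.3).
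- **A two-bit inequality.** We prove a sharp bound on the label information that can be stored in Gaussian noise and read by a logistic classifier (Theorem 4.4).
- **Optimal tuning rule.** We give, in closed form, the cutoff above which a weight is safe for every distribution (Theorem 4.5).
- **Maximum likelihood.** One spare factor never harms the consistency of SMF-W. It can destroy that of SMF-H, but only when the sample is *large* relative to the dimension (Corollary 5.1).

### 1.2. Related works

Lee et al. (2024, Theorem 4.5) give a local estimation guarantee for a penalized SMF-W likelihood at the true rank. Lee et al. (2023) give global parameter error bounds when a lifted objective is well conditioned, which for SMF-H requires a ridge penalty. By those bounds SMF-H is the statistically more robust model. We treat all global near-minimizers, with no penalty or conditioning assumption, and find the opposite ordering for robustness to the rank. We know of no earlier consistency threshold for either model.

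The concern that jointly inferred codes lean on the training labels is not new. Related concerns motivate task-driven dictionary learning (Mairal et al., 2012), prediction-constrained topic models (Hughes et al., 2018) and the supervised autoencoders of Talbot et al. (2023). Stefanski and Carroll (1985) study bias in logistic regression with noisily measured covariates. The failure found here persists when the error in the true factors tends to zero.

Theorem 4.4 extends the capacity of two bits per weight (Cover, 1965) from perfect separation of random labels to partial fits of informative labels. Candès and Sur (2020) locate the separability threshold in the logistic model. Sur et al. (2019) and Chardon et al. (2026) study logistic likelihood ratios outside Wilks' regime. Our use of infimal convolution follows Maurey (1991), whose inequality runs in the opposite direction.

We also use the norm of a Gaussian matrix restricted to a cone. Amelunxen and Lotz (2014) study comparison bounds for it, and Montanari and Richard (2016) compute it for the orthant. We prove the form we need by counting faces, in the manner of the tube method (Takemura and Kuriki, 2002), using the conic geometry of Amelunxen et al. (2014).

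## 2. Preliminaries

### 2.1. Notations

Logarithms are natural, $\ell(s)=\log(1+e^{-s})$, and $x_\pm=\max(\pm x,0)$. We write $s_j(A)$ for the $j$th singular value of $A$, $\|A\|$ for its operator norm and $A^+$ for its pseudoinverse. For random variables, $\|V\|_2^2=\mathbb EV^2$. The letter $G$ denotes a standard normal variable, with density $\varphi$ and distribution function $\Phi$. Put $\psi(\nu)=\mathbb E(G+\nu)_+^2$, so that $\psi(\nu)+\psi(-\nu)=1+\nu^2$. "With high probability" means with probability tending to one.

### 2.2. Model formulation

Given $X=[x_1,\dots,x_n]\in\mathbb R^{p\times n}$ and labels $y_i\in\{\pm1\}$, SMF minimizes

$$f(W,H,\beta)=\xi\|X-WH\|_F^2+\sum_{i=1}^n\ell(y_ia_i),\qquad a_i=\begin{cases}\beta^Th_i&\text{for SMF-H},\\ \beta^TW^Tx_i&\text{for SMF-W},\end{cases}\tag{1}$$

over $W\in\mathbb R^{p\times r}$, $H=[h_1,\dots,h_n]\in\mathbb R^{r\times n}$ and $\beta\in\mathbb R^r$. This is problem (3) of Lee et al. (2024) without constraints or auxiliary covariates.

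A test point $x$ is classified by the sign of $\hat w^Tx$. For SMF-W, $\hat w=W\beta$. For SMF-H we use the least-squares code $W^+x$, so $\hat w=(W^+)^T\beta$.

Fix a random code $Z\in\mathbb R^k$ and a vector $\beta_\star\in\mathbb R^k$. Let $Y\in\{\pm1\}$ have log-odds $\beta_\star^TZ$ given $Z$. The samples are independent, with

$$x_i=W_\star z_i+\sigma\varepsilon_i,\qquad z_i\sim Z,\qquad \varepsilon_i\sim N(0,I_p)\ \text{independent of }z_i.\tag{2}$$

Given $(z_i,\varepsilon_i)$, the label $y_i$ has log-odds either $\beta_\star^Tz_i$ or $\beta_\star^TW_\star^+x_i$. All results hold under both conventions. Put

$$\theta:=\xi\sigma^2 .$$

At $\theta=1/2$, and up to a constant, (1) is the negative log-likelihood of SMF-H under the first convention and of SMF-W under the second.

Finally, let $U=YZ$. Let $L_\star=\mathbb E\,\ell(\beta_\star^TU)$, which equals the conditional entropy $\mathrm{Ent}(Y\mid Z)$. Let $\mathrm{Err}_\star$ be the Bayes error for predicting $Y$ from $Z$.

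## 3. Methods

### 3.1. Sketch of idea for uninformative labels

This subsection is heuristic. Suppose $n\gg p$ and the labels are fair coins. After normalization, a spare row of $H$ looks like a standard Gaussian vector $g$. SMF-H may move every entry with $y_ig_i<0$ just past zero and then send the corresponding coefficient of $\beta$ to infinity. Per sample, this costs $\theta\,\mathbb EG_-^2=\theta/2$ and saves $\log2$. It therefore pays when $\theta<\log4$, and in particular at $\theta=1/2$. SMF-W cannot do this, since its activations lie in the $p$-dimensional row space of $X$.

A proof must also handle informative labels, proportional dimensions and partial memorization. The main difficulty is to show that no intermediate strategy has a better ratio of saving to cost.

### 3.2. The distortion curve and its price

Let $G$ be independent of $(Y,Z)$. For $0<l<L_\star$, define

$$D(l)=\inf\Big\{\mathbb E(V-G)^2:\ \mathbb E\,\ell\big(t(b^TU+V)\big)<l\ \text{ for some }b\in\mathbb R^k,\ t>0\Big\}.\tag{3}$$

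Here $V$ is any random variable jointly distributed with $(U,G)$. By Jensen's inequality, functions of $(U,G)$ suffice. Thus $D(l)$ is the distortion of a noise factor needed to bring the training loss below $l$.

The reconstruction cost of distortion $d$ will turn out to be

$$\begin{aligned}c_H(d)&=(1+\sqrt\gamma)^2-\big(\sqrt{1-d}+\sqrt\gamma\big)^2,\\ c_W(d)&=(1+\sqrt\gamma)^2-\big(\sqrt{1-d}+\sqrt{\gamma-d}\big)^2 .\end{aligned}\tag{4}$$

Every $l\in(0,L_\star)$ is *admissible* for SMF-H. It is admissible for SMF-W if $D(l)<\gamma$. With $\sup\emptyset=0$, set

$$\theta_H=\sup_{l\text{ admissible}}\frac{L_\star-l}{c_H(D(l))},\qquad \theta_W=\sup_{l\text{ admissible}}\frac{L_\star-l}{c_W(D(l))}.\tag{5}$$

We write $c$ and $\theta_c$ for the cost and threshold of the model under discussion.

## 4. Statement of results

### 4.1. Assumptions

**Assumption 4.1** (Nondegeneracy). The matrix $\mathbb EZZ^T$ is finite and positive definite, and $\beta_\star\ne0$.

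**Assumption 4.2** (Strong factors). The law of $(Y,Z)$, the rank $r\ge k$ and $\theta>0$ are fixed. As $n\to\infty$, we have $p>r$, $p/n\to\gamma\in[0,\infty)$ and $s_k(W_\star)/\sigma\to\infty$.

The last condition covers the scaling $s_k(W_\star)^2\asymp p\to\infty$ at fixed $\sigma$, as in Section 3.1 of Lee et al. (2024). It also covers fixed $p$ with vanishing noise.

The infimum in (1) need not be attained. A *near-minimizer* is any sequence of estimates with $f\le\inf f+o_{\mathbb P}(n)$.

### 4.2. When does a spare factor memorize the labels?

We call an estimate *consistent* if $W_\star^T\hat w\to\beta_\star$ and $\sigma\|\hat w\|\to0$ in probability. Its test error then tends to $\mathrm{Err}_\star$.

We say it *overfits* if, for some $\eta>0$ and with high probability, its mean training loss is at most $L_\star-\eta$ and its test error is at least $\mathrm{Err}_\star+\eta$.

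**Theorem 4.3** (Exact threshold). *Under Assumptions 4.1 and 4.2, the following hold for both models.*

**(i)** *If $r=k$, every near-minimizer is consistent.*

**(ii)** *If $r>k$ and $\theta>\theta_c$, every near-minimizer is consistent.*

**(iii)** *If $r>k$ and $\theta<\theta_c$, every near-minimizer overfits.*

The threshold is the same for one spare factor as for any fixed number of them.

### 4.3. How much can Gaussian noise store?

**Theorem 4.4** (Two-bit inequality). *Let $(Y,Z)$ be any random pair with $Y\in\{\pm1\}$, and let $G$ be independent of it. For every measurable function $m$, every $t\ge0$ and every random variable $V$,*

$$\mathrm{Ent}(Y\mid Z)-\mathbb E\,\ell\big(Y(m(Z)+tV)\big)\ \le\ (\log4)\,\mathbb E(V-G)^2 .$$

*The constant $\log4$ cannot be decreased.*

The variable $V$ may depend on $Y$ in any way. Applying the theorem to $YV$ and $YG$ gives

$$L_\star-l\le(\log4)\,D(l).\tag{6}$$

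### 4.4. Which weights are safe for every distribution?

**Theorem 4.5** (Sharp universal thresholds). *For every $k\ge1$ and $\gamma\ge0$, with suprema over all $(Z,\beta_\star)$ satisfying Assumption 4.1,*

$$\sup\theta_H=\frac{\log4}{1+\sqrt\gamma},\qquad \sup\theta_W=\frac{\sqrt\gamma\,\log4}{(1+\sqrt\gamma)^2}.$$

Theorem 4.4 is proved in Appendix A, Theorem 4.3 in Appendices B–D, and the remaining results in Appendix E.

## 5. Applications

Theorem 4.5 gives a tuning rule that needs only $\sigma$ and $p/n$. Any $\xi\sigma^2$ above the following cutoffs is safe, and any smaller value fails for some distribution.

| $p/n$ | $0$ | $1/4$ | $1$ | $4$ |
|---|---|---|---|---|
| SMF-H | 1.386 | 0.924 | 0.693 | 0.462 |
| SMF-W | 0 | 0.308 | 0.347 | 0.308 |

**Corollary 5.1** (Maximum likelihood). *Under Assumptions 4.1 and 4.2, let $r>k$ and $\xi=1/(2\sigma^2)$.*

**(i)** *SMF-W is consistent for every distribution and every $\gamma$.*

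**(ii)** *SMF-H is consistent for every distribution if $\gamma>(4\log2-1)^2\approx3.142$. If $\gamma<(4\log2-1)^2$, it overfits for some distribution.*

**(iii)** *SMF-H overfits whenever $\gamma\le1$ and $|\beta_\star^TZ|$ has a nonincreasing density on $[0,\infty)$. This includes centered Gaussian codes with any $\beta_\star\ne0$.*

So with Gaussian codes and one spare factor, feature-based maximum likelihood is consistent from $n=p/4$ samples and inconsistent from $n=p$ or $n=p^2$ samples.

The two-bit inequality also bounds overfitting in ordinary logistic regression.

**Corollary 5.2** (Two bits per noise covariate). *Under Assumption 4.1, take $n$ independent copies of $(Y,Z)$. Fit a logistic regression on $Z$ and $\lfloor dn\rfloor$ further independent standard Gaussian covariates, where $0<d<1$. The infimum of the mean training loss is at least $L_\star-d\log4-o_{\mathbb P}(1)$.*

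## 6. Conclusion and Limitations

A single spare factor separates the two SMF models. In the large-sample regime SMF-W tolerates every fixed weight, while SMF-H can need $4\log2\approx2.77$ times the likelihood weight.

Our results cover binary labels, isotropic Gaussian noise and the unconstrained, unpenalized objective. They describe global near-minimizers, which block coordinate descent need not find. They leave the case $\theta=\theta_c$ open. Since PCA already recovers strong factors, they measure the risk of supervision and not its possible benefit for weak factors.

# Supplementary Material

## A. Proof of Theorem 4.4: The two-bit inequality

Let $c_0=\log4$. For $0<t<\infty$, define the convex functions

$$F_t(x)=\min_v\big\{\log(1+e^{tv})+c_0(x-v)^2\big\},\qquad F_\infty(x)=c_0x_+^2,$$

and put $u_t(\nu)=\mathbb EF_t(G+\nu)$ for $t\in(0,\infty]$.

**Lemma A.1.** *For all $\mu\in\mathbb R$ and $t\in(0,\infty]$,*

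$$S(\mu,t):=e^{-u_t(\mu)}+e^{-u_t(-\mu)}\le1.$$

*Proof.* Suppose $\sup S>1$. We show that a maximizer exists and then exclude every possible location. Since $S$ is even in $\mu$, we take $\mu\ge0$.

**Existence of a maximizer.** As $\ell$ is convex and 1-Lipschitz, $u_t(\nu)\ge\ell(-t\nu)-t^2/(4c_0)$. Hence $S\le e^{t^2/(4c_0)}$, and $t$ stays away from $0$ along a maximizing sequence. Also

$$S\le1+e^{-u_t(\mu)},\qquad u_t(\mu)\ge F_t(\mu)\ge\min(t\mu/2,\ c_0\mu^2/4),$$

so $\mu$ stays bounded. Finally, $F_t\to F_\infty$ locally uniformly and $0\le F_t(x)\le\log2+c_0x^2$. Thus $S$ is continuous up to $t=\infty$, and a maximizer $(\mu,t)$ exists.

**Optimality conditions.** Let $w=F_t'/(2c_0)$. If $t=\infty$, then $w(x)=x_+$. If $t<\infty$, put $R=t/(2c_0)$. The minimizing $v$ equals $x-w(x)$, and $w=Rq$, where $q\in(0,1)$ solves

$$x=Rq+t^{-1}\log\frac q{1-q}.\tag{A.1}$$

It follows that $w(R-x)=R-w(x)$ and

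$$0<w'=\frac{tRq(1-q)}{1+tRq(1-q)}\le\omega:=\frac{c_0R^2}{2+c_0R^2},\qquad t\,\partial_tF_t=2c_0\,w\,(x-w).$$

Write

$$m_\pm=\mathbb Ew(G\pm\mu),\qquad s_\pm=\mathbb Ew'(G\pm\mu),\qquad \eta_\pm=s_\pm/m_\pm .$$

The condition $\partial_\mu S=0$ reads $e^{-u_t(\mu)}m_+=e^{-u_t(-\mu)}m_-$. Dividing $\partial_\mu^2S\le0$ by this common value gives

$$\eta_++\eta_-\ge2c_0(m_++m_-).\tag{A.2}$$

If $t<\infty$, then also $\partial_tS=0$. After Gaussian integration by parts and the same division, this becomes

$$\eta_++\eta_-=m_++m_-+\sum_\pm\frac{\operatorname{Var}w(G\pm\mu)}{m_\pm}.$$

Expansion in Hermite polynomials gives $\operatorname{Var}w\le\frac12\big(\mathbb E w'^2+(\mathbb Ew')^2\big)$. So each variance is at most $\frac12s_\pm(\omega+s_\pm)$. With $\rho=\eta_+/(\eta_++\eta_-)$, inequality (A.2) now yields

$$1.278<2-\frac1{c_0}\le\omega+\rho s_++(1-\rho)s_- .\tag{A.3}$$

Since $s_\pm\le\omega$, we get $\omega>0.639$. Hence $R>3/2$ whenever $t<\infty$.

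**Case 1: $t<\infty$ and $\mu\ge R/2$.** The symmetry and monotonicity of $w$ give $m_+\ge R/2$. Thus $\eta_+\le2\omega/R$, while $\eta_++\eta_-\ge c_0R$ by (A.2). So $\rho\le2\omega/(c_0R^2)=1-\omega$. The right side of (A.3) is then at most $\omega+(1-\omega)\omega+\omega s_-$, which gives

$$\omega s_->0.278+(1-\omega)^2.\tag{A.4}$$

At $x=0$, equation (A.1) gives $2c_0w(0)^2=q\log\frac{1-q}q\le1/e$. Splitting the integral that defines $s_-$ at $x=0$, we find

$$s_-\le\varphi(0)w(0)+\Phi(-\mu)\le0.146+\Phi(-R/2).$$

If $R>2.4$, then $s_-<0.262$, contradicting (A.4). If $1.5<R\le2.4$, then $\omega<0.8$ and $s_-<0.373$. So $\omega s_-<0.3$, whereas (A.4) requires more than $0.318$.

**Case 2: $t<\infty$ and $\mu<R/2$.** Put $\alpha=R/2>3/4$. For $q\in[0,1]$, the variational formula for $\log(1+e^s)$ and concavity of the binary entropy give

$$\log(1+e^s)\ge qs+c_0\min(q,1-q).$$

Insert this in $F_t(x)$, with $q$ equal to $x/R$ clipped to $[0,1]$, and minimize over $v$. The result is

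$$F_t(x)-F_\infty(x)\ge c_0\,\zeta(x),\qquad \zeta(x):=\tfrac12\big(1-|x-\alpha|/\alpha\big)_+-(x-2\alpha)_+^2 .$$

The quantity $\mathbb E\zeta(G+\alpha)=\frac12\mathbb E(1-|G|/\alpha)_+-\psi(-\alpha)$ increases with $\alpha$. At $\alpha=3/4$ its first term exceeds $0.142$ and $\psi(-\alpha)<0.129$. So it is positive.

The function $\zeta$ is nonnegative to the left of $2\alpha$ and nonpositive to the right. For $\nu\le\alpha$, the ratio $\Lambda(x)=\varphi(x-\nu)/\varphi(x-\alpha)$ is nonincreasing. Therefore

$$\mathbb E\zeta(G+\nu)\ge\Lambda(2\alpha)\,\mathbb E\zeta(G+\alpha)>0.$$

Taking $\nu=\pm\mu$ gives $S(\mu,t)<S(\mu,\infty)$, contradicting maximality.

**Case 3: $t=\infty$ and $\mu\ge0.6$.** Let $m(\nu)=\mathbb E(G+\nu)_+=\varphi(\nu)+\nu\Phi(\nu)$ and $\eta=(\log m)'=\Phi/m$, so that $\eta_\pm=\eta(\pm\mu)$.

The function $m$ is a convolution of log-concave functions, so $\eta$ is nonincreasing. The function $\eta(\nu)+\nu$ is the mean of the density proportional to $x_+e^{\nu x-x^2/2}$, so it is nondecreasing. Hence the left side of (A.2) has slope at most $1$ in $\mu$. The right side has slope $2c_0(2\Phi(\mu)-1)>1$ for $\mu\ge0.6$.

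At $\mu=0.6$ we have $\Phi(\mu)=0.72574\ldots$ and $m_-=0.16867\ldots$. The left side is then below $2.58$ and the right side is above $2.59$. So (A.2) fails for all $\mu\ge0.6$.

**Case 4: $t=\infty$ and $\mu<0.6$.** Put $I(\mu)=\int_0^\mu\mathbb E|G+\nu|\,d\nu=\frac12(\psi(\mu)-\psi(-\mu))$. Since $e^{-c_0/2}=1/2$,

$$S=e^{-c_0\mu^2/2}\cosh\big(c_0I(\mu)\big).$$

For $0<\nu\le0.6$,

$$(\mathbb E|G+\nu|)^2\le\frac2\pi\Big(1+\frac{\nu^2}2\Big)^2\le\frac1{c_0}+\frac{\nu^2}2\le\frac{\nu^2}{1-e^{-c_0\nu^2}}.$$

The first inequality holds because $\mathbb E|G+\nu|$ is even with second derivative at most $\sqrt{2/\pi}$. The second follows by convexity in $\nu^2$ from the endpoints, where it reads $0.636\ldots<0.721\ldots$ and $0.886\ldots<0.901\ldots$. The third is $y/(1-e^{-y})\ge1+y/2$.

Taking square roots and integrating gives $c_0I(\mu)\le\operatorname{arccosh}(e^{c_0\mu^2/2})$. So $S\le1$, which is the final contradiction. ∎

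***Proof of Theorem 4.4.*** For $t=0$ this is Gibbs' inequality. For $t>0$,

$$\ell\big(Y(m(Z)+tV)\big)+c_0(V-G)^2\ge F_t\big(-Y(m(Z)/t+G)\big).$$

Given $(Y,Z)$, the right side has mean $u_t(-Ym(Z)/t)$. By Lemma A.1, the numbers $e^{-u_t(-ym(Z)/t)}$ for $y=\pm1$ sum to at most one. Gibbs' inequality therefore bounds the overall mean below by $\mathrm{Ent}(Y\mid Z)$.

For sharpness, let $Y$ be a fair coin, $Z$ constant, $m=0$ and $YV=\max(YG,t^{-1/2})$. As $t\to\infty$, the loss tends to $0$ and $\mathbb E(V-G)^2\to1/2$. ∎

## B. The distortion curve

Let $\mathcal R(b,\tau)=\mathbb E\,\ell(b^TU+\tau G)$. This function is strictly convex. Its unique minimizer is $(\beta_\star,0)$, with value $L_\star$.

Both labels have positive probability given $Z$, so $\mathbb E(b^TU+\tau G)_->0$ for $(b,\tau)\neq0$. Since $\ell(s)\ge s_-$, there is $c_1>0$ with

$$\mathcal R(b,\tau)\ge\mathbb E(b^TU+\tau G)_-\ge c_1\|(b,\tau)\|.\tag{B.1}$$

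Define $d_\star=\min_b\mathbb E(b^TU+G)_-^2\le1/2$. This is the quantity in the separability threshold of Candès and Sur (2020).

**Lemma B.1.** *Let $0<l<L_\star$.*

**(i)** *There is a constant $B_l$ such that $\mathbb E\,\ell(t(b^TU+V))<l$ with $t>0$ implies $\|b\|\le B_l\|V\|_2$.*

**(ii)** *We have $0<D(l)<d_\star$, and $D$ is strictly decreasing.*

*Proof.* (i) Since $\ell$ is 1-Lipschitz, $l>\max(L_\star,c_1t\|b\|)-t\|V\|_2$. Hence $1/t<\|V\|_2/(L_\star-l)$ and $c_1\|b\|\le l/t+\|V\|_2$.

(ii) Positivity follows from (6). Let $b$ attain $d_\star$ and put $A=b^TU+G$. Choose $M>0$ with $\ell(M)<l/2$, and set

$$\chi=M-\frac{l\,\mathbf 1\{A_->T\}}{2\,\mathbb P(A_->T)}.$$

Then $\mathbb E\ell(\chi)<l$. For large $T$ we also have $\mathbb E[A_-\chi]\le M\,\mathbb EA_--lT/2<0$. Take $V=G+A_-+\chi/t$. It is feasible in (3), because $t(b^TU+V)\ge\chi$. For large $t$ it has $\mathbb E(V-G)^2<d_\star$.

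Next take a minimizing sequence $(b_j,t_j,V_j)$ in (3), with each $V_j$ a function of $(U,G)$. By (i) we may assume that $b_j$ converges. Suppose $t_j\to\infty$ along a subsequence. Then $\mathbb E(b_j^TU+V_j)_-\le l/t_j\to0$. Fatou's lemma and the inequality

$$|V_j-G|\ge(b_j^TU+G)_--(b_j^TU+V_j)_-$$

would then give $D(l)\ge d_\star$. So $t_j$ is bounded.

Given $l'\in(l,L_\star)$, replace $V_j$ by $V_j-\alpha(V_j-G)$ for a small fixed $\alpha>0$. The loss stays below $l'$, so $D(l')\le(1-\alpha)^2D(l)$. ∎

We now pass to samples. Suppose that $\mathbf U=[u_1,\dots,u_n]\in\mathbb R^{k\times n}$ satisfies

$$n^{-1}\textstyle\sum_i\|u_i-U_i\|^2\to0\ \text{ in probability, for independent copies }U_i\text{ of }U.\tag{B.2}$$

Let $\mathcal Z$ be the row space of $\mathbf U$. Define

$$\mathcal L(a)=n^{-1}\textstyle\sum_i\ell(a_i),\qquad K_l=\{a\in\mathbb R^n:\mathcal L(ta)<l\text{ for some }t>0\}.$$

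The set $K_l$ is an open convex cone that does not contain $0$. Let $C_l$ be its orthogonal projection onto $\mathcal Z^\perp$.

The *statistical dimension* $\delta(C)$ of a convex cone is the expected squared norm of the projection of a standard Gaussian vector onto $\overline C$.

For $v\in\mathbb R^n$, let $\epsilon(v)$ be the quadratic Wasserstein distance between the empirical law of $(u_i,v_i)$ and the law of $(U,G)$. If $g\sim N(0,I_n)$ is independent of everything else, then $\epsilon(g)\to0$ in probability.

**Lemma B.2.** *Let $0<l<L_\star$. With high probability, for all $b$ and $v$,*

$$\mathbf U^Tb+v\in K_l\quad\Longrightarrow\quad\sqrt n\,\|b\|\le2B_l\|v\|.\tag{B.3}$$

*Moreover, $\delta(C_l)/n\to1-D(l)$ in probability.*

*Proof.* Condition on $(\mathbf U,g)$. Take a uniform index $I$ and couple $(u_I,g_I)$ optimally with $(U,G)$. If $\mathbf U^Tb+v\in K_l$, then $V=v_I+b^T(u_I-U)$ is feasible in (3) with this $b$. Lemma B.1(i) gives

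$$\|b\|\le B_l\big(\|v\|/\sqrt n+\|b\|\epsilon(g)\big),$$

which proves (B.3). The same $V$ gives

$$\sqrt{D(l)}\le\|v-g\|/\sqrt n+(1+\|b\|)\,\epsilon(g).$$

When $\|v-g\|\le2\|g\|$, (B.3) bounds $b$. Hence $\operatorname{dist}(g,K_l+\mathcal Z)^2/n\ge D(l)-o_{\mathbb P}(1)$.

Conversely, let $V(U,G)$ be feasible in (3) and put $v_i=V(U_i,g_i)$. By (B.2) and the law of large numbers, $v\in K_l+\mathcal Z$ with high probability, and $\|v-g\|^2/n\to\mathbb E(V-G)^2$.

Thus $\operatorname{dist}(g,K_l+\mathcal Z)^2/n\to D(l)$ in probability. The convergence also holds in $L^1$, since the distance is at most $\|g\|$. Finally,

$$\delta(C_l)=\dim\mathcal Z^\perp-\mathbb E\big[\operatorname{dist}(g,K_l+\mathcal Z)^2\mid\mathbf U\big].\qquad∎$$

## C. Gaussian matrices restricted to a cone

We use three standard facts about a standard Gaussian matrix $N$.

**(F1)** Suppose $N$ is $m\times j$ with $m,j=O(n)$. For each fixed $i\le\min(m,j)$, we have $s_i(N)=\sqrt m+\sqrt j+o_{\mathbb P}(\sqrt n)$. This follows from Geman (1980) and the Marchenko–Pastur law, or from the usual extreme singular value bounds when $\min(m,j)=o(n)$.

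**(F2)** Let $C\subset\mathbb R^n$ be a convex cone. A uniformly random $j$-dimensional subspace contains a nonzero point of $C$ with probability tending to $1$ if $(\delta(C)+j-n)/\sqrt n\to+\infty$. The probability tends to $0$ if this ratio tends to $-\infty$ (Amelunxen et al., 2014, Theorem I).

**(F3)** If $N$ has $m$ rows and $\mathcal T$ is a set of unit vectors, then $\mathbb E\sup_{e\in\mathcal T}\|Ne\|\le\sqrt m+\mathbb E\sup_{e\in\mathcal T}\langle g,e\rangle$. The supremum on the left has variance at most $1$. These follow from the Sudakov–Fernique inequality (Vershynin, 2018, Chapter 7) and the Gaussian Poincaré inequality.

**Lemma C.1.** *Let $N$ be an $m\times n$ standard Gaussian matrix with $m\ge1$ and $m/n\to\gamma$. Let $C\subset\mathbb R^n$ be open convex cones with $\delta(C)/n\to1-d$, where $0<d<1$. The following limits hold in probability.*

**(i)** $n^{-1/2}\sup\{\|Nv\|:v\in C,\ \|v\|=1\}\to\sqrt{1-d}+\sqrt\gamma$.

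**(ii)** *If $d>\gamma$, then with high probability no $w$ has $N^Tw\in C$. If $d<\gamma$, then*

$$n^{-1/2}\sup\{\|N^Tw\|:N^Tw\in C,\ \|w\|=1\}\to\sqrt{1-d}+\sqrt{\gamma-d}.$$

*Proof.* The case $d>\gamma$ in (ii) is (F2). For the other claims, approximate $C\cup\{0\}$ from inside and outside by polyhedral cones whose statistical dimensions are within $1$ of $\delta(C)$. By monotonicity it suffices to treat a closed polyhedral cone $C$.

For a face $F$ with span $L$ and dimension $j$, let $F^\diamond\subset L^\perp$ be its normal cone. Put

$$\pi_F=\mathbb P(P_Lg\in F)\,\mathbb P(P_{L^\perp}g\in F^\diamond).$$

This is the probability that the projection of $g$ onto $C$ lies in the relative interior of $F$. On that event, the squared norm of the projection is $\chi^2_j$. So under the weights $\pi_F$, the dimension $j$ has mean $\delta(C)$. Its variance is at most that of the squared norm, which is at most $4n$ by the Poincaré inequality. Hence $j/n\to1-d$ under these weights.

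(i) Suppose a maximizer $v$ lies in the relative interior of $F$. It locally maximizes a Rayleigh quotient on $L$, so it is a top singular vector of $N|_L$. First-order optimality gives $P_{L^\perp}N^TNv\in F^\diamond$.

For each fixed $F$ with $j\ge1$, let $s_F$ and $v_F$ be the top singular value and vector of $N|_L$, with the sign of $v_F$ chosen at random. Let $\eta_F=P_{L^\perp}N^TNv_F$. It is almost surely nonzero unless $L^\perp=\{0\}$. The law of $(s_F,v_F,\eta_F)$ is invariant under separate orthogonal transformations of $L$ and $L^\perp$. So for every Borel set $I$,

$$\mathbb P(s_F\in I,\ v_F\in F,\ \eta_F\in F^\diamond)=\pi_F\,\mathbb P(s_F\in I).$$

Summing over faces and allowing for the two signs, the maximum $s$ satisfies

$$\mathbb P(s\in I)\le2\sum_F\pi_F\,\mathbb P(s_F\in I).\tag{C.1}$$

Since $s_F$ is the norm of an $m\times j$ Gaussian matrix, (F1) proves (i).

(ii) By (F2), with high probability the maximum $s$ exists and is positive. Let $w$ attain it, with $N^Tw$ in the relative interior of $F$. Put $A=P_LN^T$ and $B=P_{L^\perp}N^T$. As before, $w$ is a top singular vector of $A|_{\ker B}$. Almost surely this forces $\dim\ker B=m-n+j\ge1$. First-order optimality and Farkas' lemma give

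$$A^TAw-s^2w=B^T\eta\qquad\text{for some }\eta\in F^\diamond.$$

Now fix $F$ with $j\ge1$ and $m-n+j\ge1$. Let $(s_F,w_F)$ be the randomly signed top singular pair of $A|_{\ker B}$, and let $\eta_F\in L^\perp$ be the unique solution of the last equation. Given $B$, the restrictions of $A$ to $\ker B$ and to its complement are independent. So $\eta_F\ne0$ almost surely unless $L^\perp=\{0\}$.

The triple $(s_F,Aw_F,\eta_F)$ has the same invariance as in (i). Hence (C.1) holds for $I\subset(0,\infty)$, with the sum over these faces. This time $s_F$ is the norm of a $j\times(m-n+j)$ Gaussian matrix, and (F1) proves (ii). ∎

**Lemma C.2.** *Let $N$ be as in Lemma C.1 and independent of $\mathbf U$. For each $\epsilon_0>0$,*

$$\sup\{\|Ne\|:\|e\|=1,\ \epsilon(\sqrt n\,e)\ge\epsilon_0\}\le\big(1+\sqrt\gamma-\epsilon_0^2/2+o_{\mathbb P}(1)\big)\sqrt n .$$

*Proof.* Every such $e$ satisfies $\|\sqrt ne-g\|/\sqrt n\ge\epsilon_0-\epsilon(g)$. Expanding the square gives $\langle g,e\rangle/\sqrt n\le1-\epsilon_0^2/2+o_{\mathbb P}(1)$, uniformly in $e$. Apply (F3) conditionally on $\mathbf U$. ∎

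## D. Proof of Theorem 4.3

### D.1. Normalization

Rescale so that $\sigma=1$ and $\xi=\theta$. Multiply the $i$th columns of $X$ and $H$ by $y_i$. This makes every label $+1$ and changes neither $f$ nor $\hat w$. Rotate $\mathbb R^p$ so that $W_\star$ has an invertible top $k\times k$ block $T$ and is zero below it. Then

$$X=\begin{bmatrix}T\mathbf U\\N\end{bmatrix},\qquad u_i=y_iW_\star^+x_i,$$

where $x_i$ is the sample before the sign change. The matrix $N$ is standard Gaussian and independent of $\mathbf U$.

Condition (B.2) holds because $\|W_\star^+\|\to0$. For the second label convention, couple the two kinds of label so that they differ with probability $o(1)$. This also changes test errors by only $o(1)$.

Every subsequence has a further subsequence along which the countably many limits used below hold almost surely, with $l$ and $\epsilon_0$ rational. We work along such a subsequence, so the $o(\cdot)$ and $O(\cdot)$ estimates are pathwise.

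### D.2. Spectral estimates

Let $\lambda_i=s_i(X)^2$. Let $\hat P$ and $\hat Q$ project onto the top $k$ left and right singular spaces of $X$. Let $P_0$ project onto the first $k$ coordinates, and $Q_0$ onto $\mathcal Z$. Put $X_0=P_0X$ and $X_{>}=(I-\hat P)X(I-\hat Q)$.

Both $(I-\hat P)X_0$ and $X_0(I-\hat Q)$ have norm at most $2\|N\|=O(\sqrt n)$, while $s_k(X_0)/\sqrt n\to\infty$. Hence

$$\|\hat P-P_0\|+\|\hat Q-Q_0\|\to0,\qquad \Big\|X_>-\begin{bmatrix}0\\N(I-Q_0)\end{bmatrix}\Big\|=o(\sqrt n).\tag{D.1}$$

The second claim uses $\|(I-\hat P)X_0(I-\hat Q)\|\le\|(I-\hat P)X_0\|\,\|Q_0(I-\hat Q)\|$. We have $\lambda_k/n\to\infty$. By (F1), $\lambda_j/n\to(1+\sqrt\gamma)^2$ for $k<j\le r+1$.

We describe both models by *fits*:

- For SMF-H, a fit is an $r$-dimensional space $\mathcal V\subset\mathbb R^n$ with a vector $a\in\mathcal V$. Put $A=X^TX$ and $\Pi=I-\hat Q$.
- For SMF-W, a fit is an $r$-dimensional space $\mathcal V\subset\mathbb R^p$ with a vector $w=(w_1,w_2)\in\mathcal V$, where $w_1\in\mathbb R^k$. Put $a=X^Tw$, $A=XX^T$ and $\Pi=I-\hat P$.

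Set $\Delta=\sum_{i\le r}\lambda_i-\operatorname{tr}(P_{\mathcal V}A)$ and $E_r=\sum_{i>r}\lambda_i$. Any $(W,H,\beta)$ gives a fit, with $\mathcal V$ containing the rows of $H$ or the columns of $W$ respectively, and

$$f\ge\theta(E_r+\Delta)+n\mathcal L(a).$$

Conversely, every fit is realized by some $(W,H,\beta)$ with equality.

Let $e_i$ be the eigenvectors of $A$ and $\pi_i=\|P_{\mathcal V}e_i\|^2$. Since $\sum_i\pi_i=r$,

$$\Delta=\sum_{i\le r}(\lambda_i-\lambda_{r+1})(1-\pi_i)+\sum_{i>r}(\lambda_{r+1}-\lambda_i)\pi_i,\tag{D.2}$$

and all terms are nonnegative. A unit vector $e\in\mathcal V$ has $\langle e,e_i\rangle^2\le\pi_i$. Therefore

$$\Delta\ge\lambda_{r+1}\|\Pi e\|^2-e^T\Pi A\Pi e.\tag{D.3}$$

In the other direction, suppose $r>k$ and $e=\Pi e$ is a unit vector. Let $\mathcal V$ be spanned by $e_1,\dots,e_k$, by $e$, and by an $(r-k-1)$-dimensional subspace of $\operatorname{span}(e_{k+1},\dots,e_r)$ orthogonal to $e$. Then

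$$\Delta\le\lambda_{k+1}-e^TAe.\tag{D.4}$$

Write $a=\mathbf U^Tb+v$ with $v\perp\mathcal Z$. For SMF-W we have $v=(I-Q_0)N^Tw_2$. When $v\ne0$, define

$$\varrho=\frac{\|Nv\|}{\|v\|}\ \text{ for SMF-H},\qquad \varrho=\frac{\|v\|}{\|w_2\|}\ \text{ for SMF-W}.$$

In both models $\varrho\le\|Nv\|/\|v\|$. For SMF-W this follows from $\|v\|^2=w_2^TNv$.

**Lemma D.1.** *Consider vectors $a$ (for SMF-H) or $w$ (for SMF-W) with $v\ne0$ and $\sqrt n\|b\|=O(\|v\|)$.*

**(i)** *If they belong to fits with $\Delta=O(n)$, then $r>k$ and $\Delta\ge(1+\sqrt\gamma)^2n-\varrho^2-o(n)$.*

**(ii)** *If $r>k$, they belong to fits with $\Delta\le(1+\sqrt\gamma)^2n-\varrho^2+o(n)$.*

*Proof.* Let $\bar e=v/\|v\|$ for SMF-H and $\bar e=(0,w_2)/\|w_2\|$ for SMF-W. By (D.1),

$$\Pi\bar e=\bar e+o(1),\qquad \bar e^T\Pi A\Pi\bar e=\varrho^2+o(n),\qquad\|\Pi A\Pi\|=O(n).$$

For SMF-H, (D.1) gives $\Pi a/\|\Pi a\|=\bar e+o(1)$. For SMF-W, the vector $\mathbf U^TT^Tw_1=a-N^Tw_2$ has norm $O(\sqrt n\|w_2\|)$. So $\|w_1\|=o(\|w_2\|)$ and $w/\|w\|=\bar e+o(1)$. Applying (D.4) to the normalization of $\Pi a$ or $\Pi w$ proves (ii).

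If $\Delta=O(n)$, then (D.2) gives $\pi_i\to1$ for $i\le k$. For SMF-H, it follows that $\mathbf U^Tb$ lies within $o(\|v\|)$ of $\mathcal V$, and hence so does $v$. In both models, then, $\mathcal V$ contains a unit vector $e=\bar e+o(1)$. This vector is asymptotically orthogonal to $e_1,\dots,e_k$, so $r>k$. Now (D.3) proves (i). ∎

By (B.3), Lemma D.1 applies whenever $a\in K_l$, and in that case $v\in C_l$. Given $\mathbf U$, the restriction of $N$ to $\mathcal Z^\perp$ is standard Gaussian. Lemmas B.2 and C.1 therefore give two conclusions.

**(Lower bound)** If fits with $\Delta=O(n)$ have $\mathcal L(a)<l$, then $r>k$, and for SMF-W also $D(l)\le\gamma$. If $l$ is admissible, then $\Delta/n\ge c(D(l))-o(1)$.

**(Upper bound)** If $r>k$ and $l$ is admissible, there are fits with $\mathcal L(a)<l$ and $\Delta/n\le c(D(l))+o(1)$.

For the upper bound, choose $v$ or $w_2$ that nearly attains the supremum in Lemma C.1. Then choose $a\in K_l$ projecting to $v$. For SMF-W, the vector $a-N^Tw_2$ lies in $\mathcal Z$, and this determines $w_1$. Finally rescale so that $\mathcal L(a)<l$.

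There is also a fit with $\Delta=0$ and $\mathcal L(a)\to L_\star$. To see this, let $w_\star=(T^{-T}\beta_\star,0)$, so that $\|w_\star\|\to0$ and $X^Tw_\star=\mathbf U^T\beta_\star$. Take the top $r$ singular space, with $w=\hat Pw_\star$ and $a=X^Tw=\mathbf U^T\beta_\star+o(\sqrt n)$.

### D.3. Near-minimizers

Define

$$\mathcal E=\min\Big\{L_\star,\ \inf_{l\text{ admissible}}\big[l+\theta c(D(l))\big]\Big\}\ \text{ if }r>k,\qquad \mathcal E=L_\star\ \text{ if }r=k.$$

Rational $l$ suffice here, since $D$ is decreasing. Take a near-minimizer and its fit. Put $M=WH$ for SMF-H and $M=P_{\mathcal V}X$ for SMF-W. Let $\Delta'=\|X-M\|_F^2-E_r$, so that $\Delta'\ge\Delta\ge0$. The fits constructed above show that

$$\theta\Delta'/n+\mathcal L(a)\le\mathcal E+o(1).\tag{D.5}$$

Adding the top singular component of $X-M$ to $M$ gives a matrix of rank at most $r+1$. By Eckart–Young, $\|X-M\|^2\le\lambda_{r+1}+\Delta'=O(n)$.

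For SMF-H, the matrix $M$ eventually has rank $r$. Otherwise $\Delta'\ge\lambda_r$. For $r=k$ this contradicts $\lambda_k/n\to\infty$. For $r>k$ it contradicts (D.5), because $\mathcal E\le\theta c_H(1/2)<\theta(1+\sqrt\gamma)^2$.

Thus $a=M^T\hat w$ in both models. With $\hat b=W_\star^T\hat w$, we obtain

$$\|a-\mathbf U^T\hat b\|\le(\|X-M\|+\|N\|)\,\|\hat w\|\le B\sqrt n\,\|\hat w\|\tag{D.6}$$

for all large $n$, where $B$ depends only on $\gamma$ and $\theta$.

**Proof of (iii).** If $\theta<\theta_c$, then $\mathcal E<L_\star$. Fix a rational $l\in(\mathcal E,L_\star)$. By (D.5), eventually $\mathcal L(a)<l$, which is the claim about training loss.

In particular $\hat w\ne0$. By (B.3) and (D.6), $\|\hat b\|\le2B_lB\|\hat w\|$. A test activation has the form $\hat b^TZ+\|\hat w\|G$. Given $Z$, its sign therefore disagrees with the Bayes rule with probability at least $\Phi(-2B_lB\|Z\|)$. The excess test error is at least

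$$\mathbb E\Big[\tanh\big(|\beta_\star^TZ|/2\big)\,\Phi(-2B_lB\|Z\|)\Big]>0 .$$

This constant does not depend on the subsequence.

**Proof of (i) and (ii).** We first show that $\mathcal L(a)\to L_\star$. Suppose instead that $\mathcal L(a)\to l_0<L_\star$ along a subsequence. The lower bound applies to every rational $l\in(l_0,L_\star)$, so $r>k$. For SMF-W it gives $D(l)\le\gamma$ for all these $l$, and strict monotonicity of $D$ then makes them all admissible. By (5) and (D.5),

$$L_\star-l\le\theta_c\,c(D(l))\le\frac{\theta_c}\theta\,(L_\star-l_0).$$

Letting $l\downarrow l_0$ contradicts $\theta>\theta_c$. Hence $\mathcal L(a)\to L_\star$, and (D.5) gives $\Delta'=o(n)$.

Next put $\tau=\|v\|/\sqrt n$. We claim that

$$\mathcal L(a)=\mathcal R(b,\tau)+o(1)\,\|(b,\tau)\|.\tag{D.7}$$

Passing to subsequences, there are two cases. If $\tau\le o(1)\|b\|$, then (D.7) follows from (B.2), since $\ell$ is Lipschitz. Otherwise Lemma D.1(i) applies and gives $\|Nv\|/\|v\|\ge(1+\sqrt\gamma-o(1))\sqrt n$. Lemma C.2 then gives $\epsilon(v/\tau)\to0$, and (D.7) follows in the same way.

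By (B.1) and (D.7), the pair $(b,\tau)$ is bounded and $\mathcal R(b,\tau)\to L_\star$. Hence $(b,\tau)\to(\beta_\star,0)$, so $a=\mathbf U^T\beta_\star+o(\sqrt n)$.

It remains to pass from $a$ to $\hat w$. Mirsky's inequality $\|X-M\|_F^2\ge\sum_i(s_i(X)-s_i(M))^2$ gives $s_r(M)\ge s_r(X)-\sqrt{\Delta'}\ge\sqrt n/2$ eventually. In particular, $\hat w$ lies in the column space of $M$. Also

$$M^T(\hat w-w_\star)=a-\mathbf U^T\beta_\star+(X-M)^Tw_\star=o(\sqrt n).$$

So the projection of $\hat w-w_\star$ onto that space tends to zero. Since $\|w_\star\|\to0$, we get $\|\hat w\|\to0$. Finally (D.6) gives $\hat b\to\beta_\star$. ∎

## E. Proofs of Theorem 4.5 and the corollaries

***Proof of Theorem 4.5.*** If $\gamma=0$, no level is admissible for SMF-W, so $\theta_W=0$. In all other cases the cost in (4) is increasing and convex, vanishes at $0$, and has

$$c_H'(0)=1+\sqrt\gamma,\qquad c_W'(0)=(1+\sqrt\gamma)^2/\sqrt\gamma .$$

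So $c(D(l))\ge c'(0)D(l)$, and (6) gives $\theta_c\le\log4/c'(0)$.

For the reverse inequality, use $D(l)<d_\star$ and let $l\downarrow0$ in (5). This gives

$$\theta_c\ge L_\star/c(d_\star),\tag{E.1}$$

provided that $d_\star\le\gamma$ in the case of SMF-W.

Let the first coordinate of $Z$ equal $0$ with probability $\alpha$ and $1$ otherwise. Let any other coordinates be independent standard Gaussians, and take $\beta_\star=(s,0,\dots,0)$. Then $L_\star\ge\alpha\log2$. For each fixed $b>0$,

$$\limsup_{s\to\infty}d_\star\le\alpha/2+\psi(-b).$$

Letting $b\to\infty$, we find $\sup\theta_c\ge\alpha\log2/c(\alpha/2)$ for all small $\alpha$. As $\alpha\downarrow0$ this tends to $\log4/c'(0)$. ∎

***Proof of Corollary 5.1.*** Parts (i) and (ii) follow by comparing Theorem 4.5 with $\theta=1/2$ and applying Theorem 4.3. For (i), note that $\sup\theta_W\le(\log4)/4<1/2$.

For (iii), we show that $d_\star\le0.9L_\star$. Take $b=\beta_\star/2$, condition on $s=|\beta_\star^TZ|$, and put $q(s)=1/(1+e^s)$. The conditional mean of $(b^TU+G)_-^2$ is

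$$J(s)=q(s)\big[1+s^2/4+(e^s-1)\psi(-s/2)\big].$$

Since $s-(y+s/2)^2/2\le2-2y$,

$$e^s\psi(-s/2)=\varphi(0)\int_0^\infty y^2e^{s-(y+s/2)^2/2}\,dy\le\frac{\varphi(0)e^2}4<0.74 .$$

The conditional entropy of $Y$ is $L(s)=\log(1+e^{-s})+s\,q(s)$. It is at least $q(s)(1+s+e^{-s}/3)$, because $(1+x)\log(1+x)\ge x+x^2/3$ on $[0,1]$. Combining these bounds,

$$0.9L(s)-J(s)\ge q(s)\,\zeta(s),\qquad \zeta(s):=e^{-s}-0.03-\tfrac14(s-1.8)^2 .$$

On $[0,1.8]$ the function $e^s(s-1.8)^2$ decreases, so $e^s\zeta(s)\ge1-0.03e^{1.8}-0.81>0$. On $[1.8,\infty)$ the function $\zeta$ decreases. Hence $\zeta$ changes sign exactly once, from positive to negative. Moreover,

$$\int_0^\infty q\,\zeta=(1-\log2)-0.84\log2+0.9\cdot\frac{\pi^2}{12}-\frac38\sum_{j\ge1}j^{-3}>0.014 .$$

So $\int_0^xq\,\zeta\ge0$ for every $x>0$. A nonincreasing density on $[0,\infty)$ is a mixture of uniform densities on intervals $[0,x]$. Therefore $d_\star\le\mathbb EJ\le0.9L_\star$.

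For $\gamma\le1$ and $0<d\le1/2$,

$$\frac{c_H(d)}d=1+\frac{2\sqrt\gamma}{1+\sqrt{1-d}}<2.172 .$$

By (E.1), $\theta_H>1/(0.9\cdot2.172)>1/2$, and Theorem 4.3(iii) applies. ∎

***Proof of Corollary 5.2.*** Let $0<l<L_\star-d\log4$. If there is no such $l$, the claim is trivial. By (6), $D(l)>d$. Take $u_i=y_iz_i$, and let $N$ be the matrix of noise covariates with its $i$th column multiplied by $y_i$. A fit with mean loss below $l$ would give a vector $w$ such that the projection of $N^Tw$ onto $\mathcal Z^\perp$ lies in $C_l$. By Lemmas B.2 and C.1(ii), with high probability no such $w$ exists. ∎
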